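# WILL MORE SAMPLES EVER CHANGE THE VOTE? FINAL CERTIFICATES FOR LLM SELF-CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anytime-valid audits of self-consistency describe the limit of a vote over fixed answer categories. They do not certify that the vote has stopped changing, and their proofs do not cover categories built from the responses. We introduce Sequential Evidence That The Leader Endures (**SETTLE**), whose report is final. Except with probability $\alpha$, every plurality winner at every later budget has the reported label. The only distributional assumption is exchangeability. Answers may be grouped online by any symmetric judge, even a noisy or nontransitive one, and no correction is made for the number of rivals or future budgets. For i.i.d. responses and deterministic judges, finality is free to first order: SETTLE attains the lower bound for merely identifying the limiting label. We also show that consensus voting and a natural family of other grouping rules admit no comparable audit.

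## 1 INTRODUCTION

Self-consistency samples many responses and returns the answer with the most votes (Wang et al., 2023). Sequential methods can certify the most probable answer (Anand Jain et al., 2022; Ota et al., 2026). RESOLVE (Anonymous, 2026) certifies only whether that answer passes an evaluator, which can take far fewer responses. Its purpose is to tell whether more sampling can fix a vote.

Two limitations, both noted by its authors, separate that guarantee from its purpose. First, a statement about the limit does not cover any particular budget. A vote that eventually passes may fail at the budget actually used. Second, the categories must be frozen in advance. Free-form answers are often grouped by comparing each response with the first member of each existing group (Kuhn et al., 2023). The RESOLVE study uses such a grouping in a sensitivity check. If the comparison is not transitive, the groups depend on arrival order and there may be no population mode to certify.

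We address both limitations by asking about the running vote itself.

*Can we stop now and certify that no larger budget would change the winner's label?*

Any rival, including one not yet seen, could overturn such a report at any future time. Our main theorem controls all these events at once by following one rival, the last ever to catch the leader. Its identity depends on the future. We show that bets against it nevertheless have nonpositive expected gain whenever it is not ahead.

We make four contributions.

- We define finality and show that population validity does not imply it, even up to a constant factor.
- We construct an audit that is final for every exchangeable stream and every symmetric judge. We also extend RESOLVE's own guarantee to learned groups.
- We bound response cost uniformly over judges and determine the optimal leading constant for deterministic judges.
- We show that the grouping rule and the symmetry of the judge are essential.

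Appendix B discusses earlier work and credits the tools we use.

## 2 Finality of a Running Vote

We first describe the vote, then its limit, and then the guarantee we seek.

### 2.1 First-Match Voting

A stream contains $H\le\infty$ responses. An evaluator labels each response PASS (1) or FAIL (0). A judge declares each unordered pair a match or a nonmatch. We assume **exchangeability**: for each finite $n\le H$, permuting the first $n$ responses preserves the joint distribution of their labels and matches. Verdicts that are never requested can be regarded as drawn but unread.

Each response joins the oldest cluster whose representative it matches. If it matches none, it founds a new cluster and becomes its representative. A cluster carries its representative's label. We call this *first-match voting*.

Clusters are numbered in order of founding. Let $T_j$ be the founding time of cluster $j$, and let $Y_t$ be the cluster of response $t$. After $t$ responses there are $K_t$ clusters, with counts $N_t(j)$. Unfounded clusters have count zero. A *leader* is any cluster with the largest count.

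A frozen category map is the special case in which matching means having the same category and the category determines the label. The setting also covers shuffled archives. There the judge and evaluator may be tuned on the archive, provided the order is drawn afterward.

### 2.2 The Limit under Independent Sampling

Our cost results use the **i.i.d. model**. Responses $X_1,X_2,\dots$ are drawn independently from a distribution $\mu$ on a countable set $\mathcal X$. Given the responses, pairs match independently with probabilities $J(X_s,X_t)$, where $J$ is symmetric. Labels are $h(X_t)$. A stochastic evaluator is included by appending its verdict to the response.

If the representatives are $r_1,r_2,\dots$, cluster $j$ has mass

$$Q_j=\sum_x\mu(x)J(x,r_j)\prod_{i<j}\{1-J(x,r_i)\}.$$

A cluster that is never founded has mass zero. Let $m_c$ be the largest mass with label $c$, or zero if there is none. Put $p=\max\{m_0,m_1\}$ and $q=\min\{m_0,m_1\}$.

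**Proposition 2.1.** *In the i.i.d. model, $\sup_j|N_n(j)/n-Q_j|\to0$ almost surely. On $\{m_c>m_{1-c}\}$, all leaders therefore have label $c$ eventually.*

These masses are random. Suppose a PASS answer and a FAIL answer each have probability $0.4$ and do not match. A vague FAIL answer has probability $0.2$ and matches both. Every answer matches itself. The vote then passes in the limit exactly when the first response passes.

### 2.3 Auditing Objective

An audit stops at a time $\tau$, possibly infinite, and reports a label $\hat c$. It is **final at level $\alpha$** if

$$\mathbb P\big(\text{for some finite } n \text{ with } \tau\le n\le H,\ \text{a leader at time } n \text{ has a label other than } \hat c\big)\le\alpha. \tag{1}$$

Ties count against the report, so (1) covers every tie rule.

A weaker requirement is **limit validity**. It bounds by $\alpha$ the probability that the audit reports $c$ while all leaders eventually have label $1-c$. RESOLVE's *population validity*, for a frozen map and i.i.d. responses, also counts every report at $m_0=m_1$ as an error.

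**Proposition 2.2.** *For a frozen map and i.i.d. responses, finality implies population validity at the same level. Conversely, for every $C$ there are a finite labeled category set, a level $\alpha$ and an audit that is population valid at level $\alpha$, for which the probability in (1) exceeds $C\alpha$ under some distribution.*

Finality therefore needs its own argument. Appendix A.1 proves both propositions.

## 3 SETTLE

SETTLE keeps an account for each finite nonempty set $S$ of cluster numbers. The account opens at $T_S=T_{\max S}$ if its clusters share a label. Its *opponents* are the clusters with a different label.

**Betting only when level or ahead.** Let $\nu_S$ be the uniform distribution on $\{\lambda\in(0,1)^S:\sum_z\lambda_z<1\}$. The wealth against $b\notin S$ is one through time $T_S$. Afterward it is

$$W_t^{S,b}(\lambda)=\prod_{k=T_S+1}^t\Big[1+\sum_{z\in S}\lambda_z\,\mathbb 1\{N_{k-1}(z)\ge N_{k-1}(b)\}\big(\mathbb 1\{Y_k=z\}-\mathbb 1\{Y_k=b\}\big)\Big]. \tag{2}$$

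This changes the pairwise bets of CITE and RESOLVE in two ways. Suspending a bet while its candidate trails is what allows us to prove finality. Betting on several candidates together gives the optimal cost.

**Evidence and reporting.** Let $O_t$ contain the opponents founded by time $t$, together with a placeholder $\infty$ that never receives a vote. Define

$$E_t^S=\min_{b\in O_t}\int W_t^{S,b}\,d\nu_S,\qquad w_S=\frac12\prod_{j\in S}\frac1{j(j+1)}.$$

The weights sum to at most $(e-1)/2<1$. SETTLE stops when an open account first has $E_t^S\ge1/(\alpha w_S)$ and reports its label. Simultaneous crossings may be resolved arbitrarily.

On a unanimous stream, $E_t^{\{1\}}=(2^t-1)/t$, so ten responses suffice at $\alpha=0.05$. All results below remain true if, at each time, we inspect only singletons and the sets of the $k$ largest clusters, for $k\le K_t$.

## 4 Statistical Guarantees

Finality needs only exchangeability. The remaining results use the i.i.d. model.

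### 4.1 Validity at Every Later Budget

**Theorem 4.1.** *For every exchangeable stream, finite or infinite, and every $\alpha\in(0,1)$, SETTLE is final at level $\alpha$. The labels may take values in any set.*

The audit does not need to know $H$. Its threshold pays for the choice of $S$, but not for the number of opponents or later budgets.

To see the idea, consider the last time an opponent catches the best member of $S$. Before that time, this opponent must collect at least as many further votes as any candidate now level with it or ahead. If the opponent already exists, exchangeability makes it at least as likely as that candidate to receive the next vote. An unfounded opponent is harder, because founding it earlier changes the clusters. Lemma A.1 handles this by rotating three responses in a way that preserves the set of representatives.

**Corollary 4.2.** *Consider any exchangeable stream.*

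*(a) Give each response its own label, so that no evaluator is needed. Except with probability $\alpha$, the reported cluster is the unique leader at every budget from $\tau$ onward.*

*(b) With PASS and FAIL labels, let $V(n)$ be the probability that the vote at budget $n$ passes. For every budget $B$,*

$$\sup_{n,n'\ge B}|V(n)-V(n')|\le\mathbb P(\tau>B)+\alpha.$$

Part (a) is an early stopping rule for free-form self-consistency. Part (b) also holds for a randomly drawn query. The unresolved rate at one budget thus bounds the accuracy that any amount of further voting can gain or lose. Appendix A.2 proves the theorem and corollary.

### 4.2 RESOLVE with Learned Groups

A related argument removes the frozen map from the original audit. RESOLVE's evidence for label $c$ averages $(1+\lambda)^{C_t(z)}(1-\lambda)^{M_t(z)}$ over bets and over label-$c$ clusters in discovery order, with fixed weights. Here $C_t(z)$ counts votes for $z$ after its founding, and $M_t(z)$ is the largest count of an opposite-label cluster over the same period. Unopened accounts contribute one.

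**Theorem 4.3.** *Run RESOLVE, capped or uncapped, on first-match clusters in the i.i.d. model. For each $c$,*

$$\mathbb P\big(m_c\le m_{1-c}\text{ and the evidence for } c \text{ ever reaches } 1/\alpha_c\big)\le\alpha_c.$$

The threshold is unchanged, although the null is now a random event. Appendix A.3 gives the proof.

### 4.3 Response Cost

Our first bound does not depend on the judge or the number of clusters.

**Theorem 4.4.** *There is a universal constant $C$ with the following property. Let $0\le q_0<p_0\le1$, $\Delta=p_0-q_0$ and $\alpha,\delta\in(0,1/2]$. In every i.i.d. model, SETTLE satisfies*

$$\mathbb P\Big(p\ge p_0,\ q\le q_0,\ \tau>\frac{Cp_0}{\Delta^2}\log\frac1{\alpha\delta\Delta}\Big)\le\delta.$$

For the exact rate, suppose $p>q$. Let $\theta\in(q,p)$ be the unique solution of $\sum_j(Q_j-\theta)_+=\theta-q$. With $0\log0=0$, define

$$S^\star=\{j:Q_j>\theta\},\qquad \mathcal I^\star=\sum_{j\in S^\star}Q_j\log\frac{Q_j}{\theta}+q\log\frac q\theta.$$

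Thus $\theta$ is the average of $q$ and the masses in $S^\star$, and $\mathcal I^\star$ is the divergence incurred by leveling them.

**Theorem 4.5.** *Write $\tau_\alpha$ for the stopping time at level $\alpha$.*

*(a) In every i.i.d. model, almost surely on $\{p>q\}$, SETTLE satisfies*

$$\limsup_{\alpha\downarrow0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac1{\mathcal I^\star}.$$

*(b) Suppose $J$ takes values in $\{0,1\}$ and $J(x,x)=1$. Suppose each label has a spare response of $\mu$-mass zero that matches only itself. Consider audits that know $J$ and $h$, see the responses, and are limit valid at level $\alpha$ for all distributions on $\mathcal X$. For every $\varepsilon>0$,*

$$\lim_{\alpha\downarrow0}\mathbb P\Big(p>q,\ \tau_\alpha\le(1-\varepsilon)\frac{\log(1/\alpha)}{\mathcal I^\star}\Big)=0.$$

The spare responses express that an unseen answer may have either label. Since SETTLE meets a lower bound that assumes only limit validity, finality has no first-order cost.

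The rate also improves on RESOLVE's for frozen maps. Its best rate is $\mathcal I(p,q)=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}$. We have $\mathcal I^\star\ge\mathcal I(p,q)$, with strict inequality exactly when a second cluster has mass above $(p+q)/2$. Appendix A.4 proves these claims.

## 5 Limits of Auditing

Other ways to turn matches into votes behave differently. *Consensus voting* selects the response that matches the most others, a form of minimum Bayes risk decoding (Bertsch et al., 2023). An *age rule* founds clusters as before, but sends a response matching $m$ representatives to the $i$th oldest with a fixed probability $\phi_m(i)$. Examples include choosing the newest match or a random match. First-match voting has $\phi_m(1)=1$ for all $m$.

**Theorem 5.1.** *In each part, consider audits that are limit valid at level $\alpha$ for the stated vote, over all i.i.d. instances with deterministic judges. Judges are symmetric in (a) and (b).*

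*(a) For consensus voting, an audit reports with probability at most $2\alpha$ on every frozen-map instance with at least two categories of positive mass.*

*(b) For every age rule other than first-match voting, there are a finite instance and an event $D$ of positive probability, both independent of $\alpha$, such that one cluster has the strictly largest limiting frequency on $D$ and $\mathbb P(D,\ \tau<\infty)\le2\alpha$.*

*(c) For first-match voting with possibly asymmetric judges, let $K\ge16$ be a multiple of eight. There is an instance with $p=1/3$ and $q=2/(3K)$ on which $\mathbb P(\tau\le K/8)\le7\alpha$.*

Among age rules, only first-match voting can therefore be audited at every level whenever its limit is strict. Part (c) shows that Theorem 4.4 needs symmetry. Each construction in Appendix A.5 uses a rare response that arrives late and captures votes.

## 6 Discussion

A SETTLE report means that continuing this vote will not change its label, up to error probability $\alpha$. After a PASS report, further sampling is unnecessary. After a FAIL report, it will not help at any budget.

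With a nontransitive judge, a restarted vote can settle differently. Corollary 4.2(b) is our statement about fresh runs. Error control is per stream and is not conditional on reporting. PASS refers to the evaluator and need not mean truth.

The cost bounds assume independent responses, and the matching lower bound assumes a deterministic judge. We have not shown that the logarithm in Theorem 4.4 is necessary. We report no experiments, so practical savings at moderate $\alpha$ remain to be measured.

## REFERENCES

Agbeyegbe, T. D. and Agbeyegbe, T. G. (2026). Realized versus population reliability: Anytime-valid self-consistency certification under correlated reasoning. *arXiv:2611.26592*.

Aggarwal, P., Madaan, A., Yang, Y., and Mausam (2023). Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. In *EMNLP*.

Ailon, N., Charikar, M., and Newman, A. (2008). Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5).

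Anand Jain, S., Shah, R., Gupta, S., et al. (2022). PAC mode estimation using PPR martingale confidence sequences. In *AISTATS*.

Anonymous (2026). Can more samples fix the vote? Anytime-valid audits of LLM self-consistency. Submitted to ICLR 2027.

Bertsch, A., Xie, A., Neubig, G., and Gormley, M. R. (2023). It's MBR all the way down: Modern generation techniques through the lens of minimum Bayes risk. In *Big Picture Workshop*.

Blelloch, G. E., Fineman, J. T., and Shun, J. (2012). Greedy sequential maximal independent set and matching are parallel on average. In *SPAA*.

Cordero-Encinar, P. and Duncan, A. B. (2025). Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. *arXiv:2510.17472*.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In *COLT*.

Jamroga, W., Roenne, P. B., Ryan, P. Y. A., and Stark, P. B. (2019). Risk-limiting tallies. *arXiv:1908.04947*.

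Kuhn, L., Gal, Y., and Farquhar, S. (2023). Semantic uncertainty: Linguistic invariances for uncertainty estimation in natural language generation. In *ICLR*.

Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 69(7).

Mouzouni, C. (2026). Black-box reliability certification for AI agents via self-consistency sampling and conformal calibration. *arXiv:2602.21368*.

Ota, H., Iwase, N., Ichihara, Y., Komiyama, J., and Imaizumi, M. (2026). CITE: Anytime-valid statistical inference in LLM self-consistency. *arXiv:2605.05873*.

Singh, V. K. and Ray Chowdhury, S. (2026). Sequential anytime valid tests for efficient inference-time alignment. *arXiv:2611.26413*.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

Wang, X., Wei, J., Schuurmans, D., et al. (2023). Self-consistency improves chain of thought reasoning in language models. In *ICLR*.

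Waudby-Smith, I., Stark, P. B., and Ramdas, A. (2021). RiLACS: Risk-limiting audits via confidence sequences. *arXiv:2107.11323*.

Yoshida, Y., Yamamoto, M., and Ito, H. (2009). An improved constant-time approximation algorithm for maximum matchings. In *STOC*.

## APPENDIX

Appendix A proves the results in the order stated. Appendix B compares them with earlier work.

## A PROOFS

In the i.i.d. model, let $\mathcal F_t$ contain the first $t$ responses and their matches. For a sequence $\mathbf r$ of representatives, write

$$u_{\mathbf r}(x)=\prod_i\{1-J(x,r_i)\},\qquad \rho_{\mathbf r}=\sum_y\mu(y)u_{\mathbf r}(y),\qquad d_{\mathbf r}(x)=\sum_y\mu(y)u_{\mathbf r}(y)J(x,y).$$

Let $\mathbf r_t$ be the sequence at time $t$. Given $\mathcal F_t$, the next response joins an existing cluster $j$ with probability $Q_j$. It founds a cluster with representative $x$ with probability $\mu(x)u_{\mathbf r_t}(x)$, and that cluster has mass $d_{\mathbf r_t}(x)$. In particular, $(\mathbf r_t)$ is a Markov chain and $\sum_jQ_j\le1$.

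### A.1 The Limit and the Objective

**Proof of Proposition 2.1.** For each $j$, the process $N_n(j)-\mathbb 1\{T_j\le n\}-(n-T_j)_+Q_j$ is a martingale with increments bounded by one. It vanishes for $j>n$. Azuma's inequality, a union bound over $j\le n$ and Borel–Cantelli make it $o(n)$ uniformly in $j$, almost surely. The remaining frequency error is at most $1/n+Q_j\min\{T_j/n,1\}$. This tends to zero uniformly because the masses are summable. ∎

**Proof of Proposition 2.2.** If $m_0\ne m_1$, a false report is eventually overturned by Proposition 2.1. If $m_0=m_1$, both labels have a modal category. There are finitely many modes, say $k$. By symmetry, each has the largest count among the modes with probability at least $1/k$ at every time. By the Hewitt–Savage law, it does so infinitely often almost surely. Nonmodal categories eventually trail, so every report is overturned.

For the second claim, take one PASS category $z$ and $K$ FAIL categories. Fix $m\ge2$. The audit draws $m(K+3)+1$ responses. It reports PASS if $z$ has $2m$ votes, one FAIL category has $2m+1$, and all others have $m$. Otherwise it never reports. Every report belongs to the event in (1).

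Write the category probabilities as $x_a/(K+2)$. We may assume they are positive, since otherwise no report occurs. Put $\psi(x)=x-1-\log x\ge0$ and

$$\Psi=2\psi(x_z/2)+\sum_{b\ne z}\psi(x_b)=-\log\Big\{(x_z/2)^2\prod_{b\ne z}x_b\Big\}.$$

The report probability is $\gamma e^{-m\Psi}K^{-1}\sum_{b\ne z}x_b^{m+1}$. Here $\gamma>0$ is its value when $x_z=2$ and every other $x_b=1$.

Choose $K$ so large that $x^{m+1}\le2+K(e^{\psi(x)}-1)$ for all $x>0$. This is possible because $e^{\psi(x)}-1$ is positive for $x>1$ and grows exponentially. Since $\sum_{b\ne z}(e^{\psi(x_b)}-1)\le e^\Psi-1$, the report probability is at most $2\gamma e^{-(m-1)\Psi}$.

When PASS is a false report, some $x_b\ge x_z$. Then $x_z\le3/2$ or $x_b\ge3/2$, so $\Psi\ge\Psi_0:=\min\{2\psi(3/4),\psi(3/2)\}>0$. The audit is therefore population valid at level $\alpha=2\gamma e^{-(m-1)\Psi_0}$. The ratio $\gamma/\alpha$ tends to infinity with $m$. ∎

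### A.2 Finality

It suffices to treat finite $H$, because the events in (1) increase to the infinite-horizon event. Apply an independent uniform permutation to the stream and condition on the original labels and matches. We may then assume that the stream is a uniformly random ordering of a fixed labeled graph on $H$ vertices. In this subsection, $\mathcal F_t$ records the first $t$ vertices.

Two facts follow by induction along an ordering.

- **(F1)** A set is the set of representatives if and only if no two of its members match and every other vertex matches an earlier member.
- **(F2)** Every other vertex belongs to the cluster of the earliest representative it matches.

Fix $S$, and suppose its account opens. An opponent $b$ is a *challenger* at time $n\in[T_S,H]$ if $N_n(b)\ge\max_{z\in S}N_n(z)$. Let $\sigma$ be the last time with a challenger, and let $\beta$ be the oldest challenger at that time. If the account does not open or has no challenger, set $\sigma=0$ and $\beta=\infty$.

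The following lemma says that the next vote favors this last challenger.

**Lemma A.1.** *Fix the first $t<H$ vertices, with account $S$ open by time $t$. Let $z\in S$, and count orderings with this prefix.*

*(i) If $b\le K_t$ is an opponent with $N_t(b)\le N_t(z)$, then*

$$\#\{\sigma>t,\ \beta=b,\ Y_{t+1}=z\}\le\#\{\sigma>t,\ \beta=b,\ Y_{t+1}=b\}.$$

*(ii) For opponents not yet founded,*

$$\#\{\sigma>t,\ \beta>K_t,\ Y_{t+1}=z\}\le\#\{\sigma>t,\ \beta>K_t,\ Y_{t+1}=\beta\}.$$

*Proof.* In each part, every ordering on the left distributes one unit of weight among orderings on the right. We show that none receives more than one unit. Write $n_z=N_\sigma(z)-N_t(z)$, which is at least one on the left.

*Part (i).* Put $n_b=N_\sigma(b)-N_t(b)$. Since $b$ is a challenger at $\sigma$ and is not ahead of $z$ at $t$, we have $n_b\ge n_z$. Swap the vertex at position $t+1$ with any of the $n_b$ members of $b$ in positions $(t,\sigma]$. Send weight $1/n_b$ to each result.

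Both swapped vertices belong to clusters founded in the prefix. The swap therefore changes no vertex's cluster and no count at times $n\ge\sigma$. It preserves $\sigma,\beta,n_z$ and $n_b$. An ordering on the right arises from at most $n_z$ swaps, so it receives at most $n_z/n_b\le1$.

*Part (ii): the rotation.* Let $\omega$ be an ordering on the left, and let $y$ be its vertex at position $t+1$. Let $x$ be the representative of $\beta$, at position $s\in(t+1,\sigma]$. Put $n_\beta=N_\sigma(\beta)-1$. Since $N_t(z)\ge1$,

$$n_\beta\ge N_\sigma(z)-1\ge n_z\ge1.$$

Choose any of the $n_\beta$ members $v\ne x$ of $\beta$ that arrive by time $\sigma$. Call its position $r\in(s,\sigma]$. Form $\omega'$ by the following rotation, leaving all other positions unchanged, and send it weight $1/n_\beta$.

| Position | $t+1$ | $s$ | $r$ |
|---|---|---|---|
| $\omega$ | $y$ | $x$ | $v$ |
| $\omega'$ | $x$ | $v$ | $y$ |

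*The image lies on the right.* The two orderings have the same representatives by (F1). Indeed, no representative moves later, $v$ still follows $x$, and $y$ matches a representative in the prefix. Identify clusters by their representatives, so that the opponents are also the same.

The only change in the order of representatives is that $x$ now precedes all others founded after $t$. By (F2), each vertex keeps its cluster or moves to that of $x$. Members of clusters founded in the prefix do not move.

For $n\ge\sigma(\omega)$, both orderings have the same set of first $n$ vertices. At these times, the count of $x$ weakly rises, counts in $S$ are unchanged, and all other counts weakly fall. Hence $x$ is still a challenger at $\sigma(\omega)$ and is the oldest one. At any later time, only $x$ can be a challenger. It follows that $\sigma(\omega')>t$ and that $\beta(\omega')$ is the cluster founded at $t+1$.

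*The weight received.* We claim that $\omega'$ determines $s$. It is the first position after $t+1$ whose vertex matches $x$ and matches no other earlier representative.

The vertex $v$ has this property, because in $\omega$ it matches no representative older than $x$. Now take a vertex strictly between positions $t+1$ and $s$ that matches $x$. By (F1) it is not a representative. In $\omega$ it therefore matches an earlier representative. That representative is not $x$ and keeps its position in $\omega'$. This proves the claim.

Consequently $\omega'$ determines the order of the representatives in $\omega$. By (F2), it determines the partition $\Pi$ of the vertices into the clusters of $\omega$.

Count the prefixes of $\omega'$ using $\Pi$. These counts agree with those of $\omega$ at all times $n\ge\sigma(\omega)$. The last time they show a challenger is therefore $\sigma(\omega)$. Thus all orderings that send weight to $\omega'$ share the same $\sigma$, $n_z$ and $n_\beta$.

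Only $r$ remains undetermined, and specifying it recovers $\omega$. It must be one of the $n_z$ positions in $(t,\sigma(\omega)]$ at which $\omega'$ has a member of $z$. The weight received is at most $n_z/n_\beta\le1$. ∎

**Proof of Theorem 4.1.** Fix $S$ and set $Z_t=\int W^{S,\beta}_{t\wedge\sigma}\,d\nu_S$, so that $Z_0=1$. This process is nonnegative and bounded, although it is not adapted. Its increment is zero unless the account is open at $t$ and $\sigma>t$. In that case, (2) gives

$$Z_{t+1}-Z_t=\sum_{z\in S}\Big(\int\lambda_zW_t^{S,\beta}\,d\nu_S\Big)\mathbb 1\{N_t(z)\ge N_t(\beta)\}\big(\mathbb 1\{Y_{t+1}=z\}-\mathbb 1\{Y_{t+1}=\beta\}\big).$$

Condition on $\mathcal F_t$. Split into the events $\{\beta=b\}$ for existing opponents $b$, and the event $\{\beta>K_t\}$. On each, the coefficient of the last bracket is a nonnegative constant. For the last event this holds because $N_t(\beta)=0$ and $W_t^{S,\beta}=W_t^{S,\infty}$. Lemma A.1 now gives $\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\le0$.

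Let $\tau_S$ be the first crossing time of account $S$. It is a stopping time, so

$$\mathbb E Z_{\tau_S\wedge H}=1+\sum_{t<H}\mathbb E\big[\mathbb 1\{\tau_S>t\}(Z_{t+1}-Z_t)\big]\le1. \tag{3}$$

On $\{\tau_S\le\sigma\}$, the cluster $\beta$ either belongs to $O_{\tau_S}$ or has the placeholder's wealth at that time. Hence $Z_{\tau_S}\ge E^S_{\tau_S}\ge1/(\alpha w_S)$. Markov's inequality yields $\mathbb P(\tau_S\le\sigma)\le\alpha w_S$.

If account $S$ reports and a leader at some $n\ge\tau_S$ has another label, that leader is a challenger. Thus $\tau_S\le\sigma$. Summing over $S$ proves (1). The argument uses labels only through equality. ∎

**Proof of Corollary 4.2.** For (a), use independent uniform labels, which preserve exchangeability and are almost surely distinct. For (b), the votes at $n,n'\ge B$ have the same label unless $\tau>B$ or the event in (1) occurs. ∎

### A.3 RESOLVE with Learned Groups

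**Proof of Theorem 4.3.** On $\{m_c=0\}$, almost surely no label-$c$ cluster receives a second vote, and the evidence stays at most one. On $\{0<m_c\le m_{1-c}\}$, some cluster with label $1-c$ has mass $p$. Whenever such a cluster exists, let $\beta$ be the oldest one. Events involving $\beta$ below include its existence.

Define $Z_t$ by replacing $M_t(z)$ with $N_t(\beta)-N_{T_z}(\beta)$ in RESOLVE's evidence. Set $Z_t=0$ if $\beta$ does not exist. Then $Z_0\le1$, and $Z_t$ dominates the evidence when $\beta$ exists. By the argument in (3) at every finite horizon, it suffices to show that $\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\le0$. We split according to $\beta$ as before.

Fix a founded cluster $z$ with label $c$. A vote for an existing cluster leaves $\mathbf r_t$ unchanged. For $b\le K_t$, therefore,

$$\mathbb E\big[\mathbb 1\{\beta=b\}(\mathbb 1\{Y_{t+1}=z\}-\mathbb 1\{Y_{t+1}=b\})\mid\mathcal F_t\big]=(Q_z-Q_b)\,\mathbb P(\beta=b\mid\mathcal F_t)\le0.$$

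For unfounded clusters we need

$$Q_z\,\mathbb P(\beta>K_t\mid\mathcal F_t)\le\mathbb P(Y_{t+1}=\beta>K_t\mid\mathcal F_t). \tag{4}$$

Assume $Q_z>0$, since otherwise this is immediate. Let $g_{\mathbf r}(x)$ be the probability, starting from representatives $(\mathbf r,x)$, that the cluster of this last representative is $\beta$.

The states $(\mathbf r,y,x)$ and $(\mathbf r,x,y)$ give the same distribution of later representatives and their masses. In the second state, $x$ is older and weakly heavier, while $y$ is weakly lighter. It is therefore at least as likely to be $\beta$. Conditioning on the next representative after $(\mathbf r,x)$, and using symmetry of $J$, gives

$$\sum_y\mu(y)u_{\mathbf r}(y)\{1-J(x,y)\}\,g_{(\mathbf r,y)}(x)\le\{\rho_{\mathbf r}-d_{\mathbf r}(x)\}\,g_{\mathbf r}(x).$$

Put $f_k(x)=u_{\mathbf r_k}(x)g_{\mathbf r_k}(x)$. The state stays unchanged with probability $1-\rho_{\mathbf r_k}$. For $k\ge t$, it follows that

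$$\mathbb E[f_{k+1}(x)\mid\mathcal F_k]\le\{1-d_{\mathbf r_k}(x)\}f_k(x)\le(1-Q_z)f_k(x).$$

The last inequality holds because $f_k(x)=0$ unless $d_{\mathbf r_k}(x)\ge Q_z$. Summing over the founding time of $\beta$ gives

$$\mathbb P(\beta>K_t\mid\mathcal F_t)=\sum_{k\ge t}\sum_x\mu(x)\,\mathbb E[f_k(x)\mid\mathcal F_t]\le\frac1{Q_z}\sum_x\mu(x)f_t(x).$$

The last sum is the right side of (4). ∎

### A.4 Response Cost

**Proof of Theorem 4.4.** We show that a heavy cluster is founded early, moves ahead, and then accumulates evidence.

*Early founding.* Symmetry gives $\mathbb E[u_{\mathbf r_{k+1}}(x)\mid\mathcal F_k]=u_{\mathbf r_k}(x)\{1-d_{\mathbf r_k}(x)\}$. Since $d_{\mathbf r_k}(x)$ is nonincreasing in $k$, induction yields

$$\mathbb E\big[u_{\mathbf r_k}(x)\mathbb 1\{d_{\mathbf r_k}(x)\ge p_0\}\big]\le(1-p_0)^k.$$

Averaging over $x\sim\mu$ bounds the probability that response $k+1$ founds a cluster of mass at least $p_0$. Such a cluster is founded after $t_0=\lceil p_0^{-1}\log\{2/(\delta p_0)\}\rceil$ with probability at most $\delta/2$.

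*Moving ahead.* Let $n=2m$ with $m\ge t_0$. Fix distinct cluster numbers $z\le t_0$ and $b\le n+1$. The number $n+1$ acts as the placeholder. Let $G_k\in\mathcal F_k$ be the event that all of the following hold:

- $Q_z\ge p_0$ if $T_z\le k$;
- $Q_b\le q_0$ if $T_b\le k$;
- $T_z\le t_0$ if $k\ge t_0$.

These events decrease in $k$. Set

$$\xi_k=\mathbb 1\{Y_k=z,\ T_z<k\}-\mathbb 1\{Y_k=b,\ T_b<k\},\qquad\lambda_0=\frac{\Delta}{8p_0},\qquad\kappa=\frac{\Delta^2}{16p_0}.$$

For $\lambda\in[\lambda_0,2\lambda_0]$, on $G_{k-1}\cap\{T_z<k\}$,

$$\mathbb E\Big[\frac1{1+\lambda\xi_k}\,\Big|\,\mathcal F_{k-1}\Big]\le1-\frac{\lambda p_0}{1+\lambda}+\frac{\lambda q_0}{1-\lambda}\le1-\frac{\lambda\Delta}2\le e^{-\kappa}. \tag{5}$$

On the rest of $G_{k-1}$, this expectation is at most $e^{p_0}$.

Suppose $k\ge m$, $G_k$ holds and $N_k(z)<N_k(b)$. Then $\sum_{i\le k}\xi_i<0$, so $\prod_{i\le k}(1+\lambda\xi_i)^{-1}\ge1$. By Markov's inequality, this event has probability at most $e^{p_0t_0-\kappa(k-t_0)}\le e^{2p_0t_0-\kappa m}$.

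*Accumulating evidence.* Let $G$ be the event that $G_n$ holds and $N_k(z)\ge N_k(b)$ for all $m\le k<n$. Put

$$a_k=\mathbb 1\{T_z<k,\ N_{k-1}(z)\ge N_{k-1}(b)\},\qquad U_k(\lambda)=\prod_{i\le k}(1+\lambda\xi_i)^{-a_i}.$$

By (5), $\mathbb 1_{G_k}U_k(\lambda)\exp(\kappa\sum_{i\le k}a_i)$ is a supermartingale. Hence $\mathbb E[U_n(\lambda)\mathbb 1_G]\le e^{-\kappa m}$.

Let $\bar U$ be the average of $U_n$ over $[\lambda_0,2\lambda_0]$. On $G$, we have $\bar U\le e^{-\kappa m/2}$ outside an event of probability $e^{-\kappa m/2}$. The founding vote of $b$ multiplies wealth by at least $1-\lambda\ge3/4$. Jensen's inequality then gives

$$\int_0^1W_n^{\{z\},b}(\lambda)\,d\lambda\ge\frac{3\lambda_0}{4\bar U}\ge\frac34\lambda_0e^{\kappa m/2}.$$

Over all pairs $(z,b)$, the total exceptional probability is at most

$$\delta/2+n(n+1)\big(me^{2p_0t_0-\kappa m}+e^{-\kappa m/2}\big).$$

Put $L=\log\{1/(\alpha\delta\Delta)\}$ and $m=\lceil C'L/\kappa\rceil$. Both $p_0t_0$ and $\log(1/\lambda_0)$ are $O(L)$, and $\log n=O(L+\log C')$. For a large universal $C'$, we have $m\ge t_0$, the exceptional probability is at most $\delta$, and the wealth bound exceeds $2n(n+1)/\alpha\ge1/(\alpha w_{\{z\}})$.

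On $\{p\ge p_0,\ q\le q_0\}$, take $z$ to be a heaviest cluster and let $b$ range over its opponents and the placeholder. Outside the exceptional event, its account crosses by time $n$. ∎

**Proof of Theorem 4.5(a).** The set $S^\star$ is finite and nonempty. Its clusters have mass above $q$, so they share a label and their account opens. By Proposition 2.1, after some finite $n_0\ge T_{S^\star}$ each of them stays ahead of every opponent. Write $|\lambda|=\sum_z\lambda_z$. For $t\ge n_0$ and every $b\in O_t$,

$$W_t^{S^\star,b}(\lambda)\ge(1-|\lambda|)^{\max_{b'\in O_t}N_t(b')}\prod_{z\in S^\star}(1+\lambda_z)^{N_t(z)-n_0}.$$

The logarithm of the right side, divided by $t$, converges uniformly on compact subsets of the open simplex to

$$\ell(\lambda)=\sum_{z\in S^\star}Q_z\log(1+\lambda_z)+q\log(1-|\lambda|).$$

At $\lambda_z^\star=Q_z/\theta-1$, we have $1-|\lambda^\star|=q/\theta$ and $\ell(\lambda^\star)=\mathcal I^\star$. If $q=0$, this value is approached from the interior. Integrating over a small interior box near $\lambda^\star$ shows that $\liminf_tt^{-1}\log E_t^{S^\star}\ge\mathcal I^\star$, which proves (a). ∎

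The function $\ell$ is strictly concave, and $\lambda^\star$ satisfies its first-order conditions on the closed simplex. It is thus the unique maximizer, and all its coordinates are positive. Maximizing only over the coordinate of a heaviest cluster gives $\mathcal I(p,q)$. Hence $\mathcal I^\star\ge\mathcal I(p,q)>0$, with equality exactly when $|S^\star|=1$. This happens exactly when no second mass exceeds $(p+q)/2$.

**Proof of Theorem 4.5(b).** We first condition on a prefix that fixes the relevant clusters, then change measure.

*Reduction to a prefix.* For a finite response sequence $\pi$ of positive probability, compute $p_\pi,q_\pi,\theta_\pi,S_\pi$ and $\mathcal I_\pi$ using only its clusters. Call $\pi$ *decisive* if $p_\pi>q_\pi$ and its unmatched mass $\rho_\pi$ is below $\theta_\pi$. Let $C_\pi$ be the event that the stream starts with $\pi$.

Every response of positive mass is eventually sampled, after which it matches a representative. Thus $\rho_{\mathbf r_t}\to0$. Almost surely on $\{p>q\}$, all long enough prefixes are decisive and have $\mathcal I_\pi=\mathcal I^\star$. Partition this event by the shortest such prefix. There are countably many, so by dominated convergence it suffices to prove

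$$\mathbb P(C_\pi,\ \tau_\alpha\le n_\alpha)\to0,\qquad n_\alpha=\lfloor(1-\varepsilon)\log(1/\alpha)/\mathcal I_\pi\rfloor,$$

for each decisive $\pi$ and $\varepsilon\in(0,1)$.

*Change of measure.* Let $c$ be the label of $S_\pi$. On $C_\pi$, later clusters have mass at most $\rho_\pi<p_\pi$, so the limiting label is $c$. Reports of $1-c$ contribute at most $\alpha$.

The *cell* of a cluster is the set of responses that would join it. For small $\eta>0$, define $\mu'$ by rescaling each cell in $S_\pi$ to mass $\theta_\pi-\eta$. Rescale a heaviest opposing cell to mass $\theta_\pi+|S_\pi|\eta$. If there is no opposing cell, put this mass on the spare response of label $1-c$. Leave all other masses unchanged. The definition of $\theta_\pi$ makes $\mu'$ a probability distribution.

Under $\mu'$, the limiting label on $C_\pi$ is almost surely $1-c$. The event $A=C_\pi\cap\{\tau_\alpha\le n_\alpha,\ \hat c=c\}$ therefore has $\mu'$-probability at most $\alpha$.

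Under $\mu$, the variable $\log\{\mu(X)/\mu'(X)\}$ is bounded. Its mean $I_\eta$ tends to $\mathcal I_\pi$ as $\eta\downarrow0$. Once $n_\alpha$ exceeds the length of $\pi$,

$$\mathbb P_\mu(A)\le\alpha e^{n_\alpha(I_\eta+\eta)}+\mathbb P_\mu\Big(\sum_{k\le n_\alpha}\log\frac{\mu(X_k)}{\mu'(X_k)}>n_\alpha(I_\eta+\eta)\Big).$$

Choose $\eta$ with $(1-\varepsilon)(I_\eta+\eta)<\mathcal I_\pi$. The first term then vanishes as $\alpha\downarrow0$. The second vanishes by the law of large numbers. ∎

### A.5 Limits of Auditing

**Proof of Theorem 5.1.** For an extra response $x$, write $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_x$. Every event $A$ determined by time $n$ satisfies

$$\mathbb P_\mu(A)\le(1-\varepsilon)^{-n}\,\mathbb P_{\mu_\varepsilon}(A). \tag{6}$$

*(a)* Let $x$ have label $1-c$ and match everything. Once $x$ and two original categories have appeared, only copies of $x$ have the most matches. Under $\mu_\varepsilon$, a report of $c$ therefore has probability at most $\alpha$. Apply (6), let $\varepsilon\downarrow0$, and then let $n\to\infty$. Summing over both labels proves the claim.

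*(b)* Let $m\ge2$ be minimal with $\phi_m(1)<1$. Use responses $r_1,\dots,r_m,f,y$. Each matches itself, $y$ matches every $r_i$, and there are no other matches. Only $r_1$ passes. Set

$$\mu(y)=\tfrac12,\qquad\mu(r_i)=\eta\ \ (i<m),\qquad\mu(r_m)=0,\qquad\mu(f)=\tfrac12-(m-1)\eta.$$

Choose $\eta>0$ small enough that $\eta+\phi_m(1)/2<\mu(f)$. Let $D$ be the event that the stream starts with $r_1,\dots,r_{m-1},f$. On $D$, the response $y$ never becomes a representative.

Under $\mu$, on $D$, all copies of $y$ join $r_1$, which wins with frequency $1/2+\eta$. Under $\mu_\varepsilon$ with $x=r_m$, that response eventually becomes a representative. The limiting frequency of $r_1$ is then $(1-\varepsilon)\{\eta+\phi_m(1)/2\}$, which is below that of $f$. So on $D$ the limiting label is PASS under $\mu$ and FAIL under every $\mu_\varepsilon$.

Under $\mu$, limit validity bounds the probability of a FAIL report on $D$ by $\alpha$. Equation (6) gives the same bound for a PASS report.

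*(c)* Take one PASS category of mass $1/3$ and $K$ FAIL categories of mass $2/(3K)$ each. Add a FAIL response $x$. As a newcomer, $x$ matches only itself. As a representative, it is matched by every FAIL newcomer.

Put $n=K/8$ and $\varepsilon=1/n$. If $x$ first appears in $(n,2n]$, at most $K/4$ FAIL categories already have representatives. All the others join $x$. Its cluster has mass at least $(1-\varepsilon)/2$, which exceeds the PASS mass $(1-\varepsilon)/3$.

This arrival pattern has probability $a(1-a)\ge3/16$, where $a=(1-1/n)^n\in[1/4,1/e]$. Given the pattern, the first $n$ responses have distribution $\mu^{\otimes n}$. Under $\mu$, a PASS report by time $n$ thus has probability at most $16\alpha/3$. A FAIL report has probability at most $\alpha$, and the sum is below $7\alpha$. ∎

## B EXTENDED RELATED WORK

### B.1 Stopping Rules and Population Certificates

RESOLVE (Anonymous, 2026) is the closest work. We take from it the label target, accounts opened at discovery, and the minimum over opposite-label rivals. Its pairwise bets come from CITE (Ota et al., 2026). Both validity proofs fix one rival using the true distribution. That step cannot establish finality, because a correct population report can still be overturned temporarily.

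Adaptive-Consistency (Aggarwal et al., 2023) uses a posterior criterion to judge whether a vote is stable. Anand Jain et al. (2022), Cordero-Encinar and Duncan (2025), Mouzouni (2026), and Singh and Ray Chowdhury (2026) target a population mode or majority over fixed categories. Agbeyegbe and Agbeyegbe (2026) study correlated responses with a candidate fixed by a pilot sample.

For frozen maps and independent responses, a simultaneous confidence sequence for all frequencies can be made final by demanding a wider lead. Theorem 4.1 needs neither assumption, and Theorem 4.5 shows that no first-order loss is necessary.

### B.2 Finite Populations and Backward Arguments

Risk-limiting election audits certify the winner of one finite pool with fixed candidates (Jamroga et al., 2019; Waudby-Smith et al., 2021). They also avoid a correction over rivals. Finality additionally covers every intermediate tally after the report, without knowing the pool size or the candidates.

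Reading exchangeable counts backward from a last crossing is familiar from ballot theorems (Takács, 1967). Manole and Ramdas (2023) use reverse martingales for sequential inference. Lemma A.1(i) is in this tradition. To our knowledge, its use for final reports and the rotation in part (ii) are new.

### B.3 Greedy Clustering and Information Bounds

First-match grouping in random order is the Pivot algorithm of Ailon et al. (2008), and its representatives form a random greedy maximal independent set. Yoshida et al. (2009) analyze that process by rearranging orderings, for a different purpose. The early-founding step in Theorem 4.4 is a weighted form of the degree-reduction argument of Blelloch et al. (2012).

The lower bound uses the standard change of measure for sequential identification (Garivier and Kaufmann, 2016), applied after a prefix has fixed the relevant cells. The leveling that defines $\mathcal I^\star$ appears as a constrained likelihood calculation for known finite categories in Lemma C.6 of Anonymous (2026). Theorem 4.5 shows that it gives the exact first-order cost of a final report when the categories themselves are random.
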